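# Age of Computing as a Fingerprint: Hard-Deadline Averages over Renewal Sources Determine a Two-Stage FCFS Network up to Three Interchangeable Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Computing (AoC) measures freshness when tasks are first transmitted, then processed, and must meet a deadline. We ask whether its time average can tell communication from computation. We consider two first-come, first-served queues in tandem, with independent service times of finite variance and otherwise arbitrary laws. We prove that the average hard-deadline AoC, known for all deadlines and all stable renewal sources, determines both service laws as an unordered pair. It also determines which law belongs to the link, with exactly three exceptions: (i) one service time is constant and never exceeds the other; (ii) both are exponential after a common shift; (iii) both are geometric on one lattice after a common shift. In these cases the soft-deadline AoC reveals the order. If the service times have an exponential moment, Poisson sources already determine the unordered pair. In contrast, an infinite-dimensional family of networks has the same average Age of Information under every stable renewal source.

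## I. Introduction

A remote computation can be stale because of the link or because of the processor. The remedies differ, but the user sees only when tasks were issued and when they were finished. Chen, Zhuang and Yang [1] built the Age of Computing (AoC) on such timestamps, arguing that the Age of Information (AoI) [2] does not reflect computation adequately. For exponential servers, they also observed that their approximation of the hard-deadline AoC is symmetric in the two service rates.

These two points pull in opposite directions, and they suggest a question. *If two networks have the same average AoC for every source and every deadline, must they have the same link and the same processor?* We answer it for the G/G/1-G/G/1 model of [1], assuming only that the service times have finite variance.

### A. Related Work

The relevant literature falls into two groups.

*1) Freshness in Tandem Queues:* The average and peak AoI of transmission-computation tandems are studied in [3], [4]. Reference [1] derives general formulas for the average AoC, a closed form for exponential servers under the soft deadline, and an approximation under the hard deadline. These works compute freshness from given service laws. We study the inverse problem.

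*2) Interchangeability and Identification:* Some pairs of servers can be exchanged without changing the law of the output. This is known for constant service times [5], and related ordering results hold for non-overlapping ones [6]. Weber proved it for exponential [7] and geometric [8] servers. Extensions include batch queues [9] and last-passage percolation [10]. These results obstruct identification, but do not say whether other obstructions exist.

Inverse problems for queues are surveyed in [11], and probing of networks is studied in [12]. The recent paper [13] treats Jackson networks. It shows in particular that complete end-to-end records of two exponential stations in tandem determine the unordered pair of rates. Our setting has arbitrary service laws and uses only long-run averages, although we must vary the source and the deadline.

### B. Contributions

We first show that the average AoI can miss everything about the computation time except its mean (Proposition 1).

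We then expand the average hard-deadline AoC for sources that send rare batches (Lemma 1). This recovers statistics of a few consecutive tasks (Lemma 2), and from them the unordered pair of service laws (Theorem 1). If the service times have an exponential moment, Poisson sources suffice for the unordered pair (Theorem 2).

Finally, we list all pairs whose order is invisible to the hard-deadline AoC under renewal sources (Theorem 3). The invariance of these pairs is essentially classical. The new statement is that there are no others. For these pairs, the soft-deadline AoC favors putting the faster server last (Proposition 2).

Section II gives the model. Sections III and IV treat the service laws and their order. Section V gives examples, and Section VI concludes. All proofs are in the appendices.

## II. Age of Computing and Equivalent Networks

### A. Definition

Task $k\in\mathbb Z$ arrives at time $\tau_k$. The gaps $X_k=\tau_k-\tau_{k-1}$ have mean $1/\lambda$ and finite variance. The task needs transmission time $S_k$ and then computation time $C_k$. Both queues are first-come, first-served (FCFS) with unlimited buffers. The sequences $\{X_k\}$, $\{S_k\}$, $\{C_k\}$ are i.i.d. and mutually independent.

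**Assumption 1.** The service times $S,C\ge0$ have finite second moments.

Atoms, singular laws and bounded supports are all allowed. A *network* $(S,C)$ is the ordered pair of laws $(F_S,F_C)$. We write $\Sigma=S+C$, denote its law and distribution function by $F$, and put $\hat S(\theta)=\mathbb Ee^{-\theta S}$ and $\bar F_S(m)=\Pr(S>m)$, with the same notation for $C$.

A source is *stable* if $\lambda\max(\mathbb ES,\mathbb EC)<1$. We work in steady state. Task $k$ is completed at $\tau_k'=\tau_k+T_k$, where Lindley's recursions give

$$T_k=\sup_{i\le k}\big[G_{i,k}-(\tau_k-\tau_i)\big],\qquad G_{i,j}=\max_{i\le l\le j}\big(S_i+\dots+S_l+C_l+\dots+C_j\big).\tag{1}$$

The mean delay is finite, because $T_0$ is bounded by a constant plus four maxima of random walks with negative drift and finite variance.

**Definition 1** ([1]). Given a deadline $w>0$, task $k$ is *valid* if $T_k\le w$. Late tasks are served in full but are not counted. The hard-deadline AoC is

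$$c_{\rm hard}(t)=t-\max\{\tau_k:\tau_k'\le t,\ T_k\le w\},$$

and $\Theta_{\rm hard}\in(0,\infty]$ is its time average.

Let $R_k$ be the time from $\tau_k$ until the first completion of a valid task with index at least $k$. The age $c_{\rm hard}(t)$ is the measure of the set of $s<t$ such that no valid task arriving after $s$ is complete by $t$. Integrating over $t$ first, the instants $s\in[\tau_{k-1},\tau_k)$ contribute the area $X_k^2/2+X_kR_k$. Hence

$$\Theta_{\rm hard}=\lambda\,\mathbb E\big[X_0^2/2+X_0R_0\big].\tag{2}$$

The average AoI, $\Theta_{\rm AoI}$, is the case $w=\infty$, where $R_0=T_0$. With $\phi(t)=((t-w)^+)^2/2$, the average soft-deadline AoC is [1, Theorem 1]

$$\Theta_{\rm soft}=\Theta_{\rm AoI}+\lambda\Pr(T_0>w)\,\mathbb E\big[\phi(T_0)-\phi(T_0-C_0)\big].\tag{3}$$

**Definition 2.** Two networks are *equivalent* if they have the same $\Theta_{\rm hard}$ for every $w>0$ and every renewal source that is stable for both.

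### B. Insights

Without a deadline, the average age can be blind to the processor.

**Proposition 1.** Suppose $C\le d\le S$ almost surely for some constant $d$. For every stable source, $\Theta_{\rm AoI}$ depends on $F_C$ only through $\mathbb EC$.

*Proof.* See Appendix A. ∎

## III. Identification of the Service Laws

In this section we extract short-run statistics from $\Theta_{\rm hard}$ (Section III-A), recover the two laws (Section III-B), and treat Poisson sources (Section III-C).

### A. Expansion for Probing Sources

A *probing source* has $X=x$ with probability $q\in(0,1)$ and $X=L$ otherwise, where $x>0$ and $L$ is large. It sends batches of $K$ tasks spaced by $x$, with $\Pr(K\ge j)=q^{j-1}$. This borrows the ideas of packet-train probing and of light-traffic expansions [12], [14].

In a batch that finds the network empty, task $j$ has delay

$$T_j(x)=\max_{1\le i\le j}\big[G_{i,j}-(j-i)x\big].$$

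For such a batch, let $J_j$ indicate that tasks $j,\dots,K$ are all late. Let $Y_j$ be the time from the arrival of task $j$ until the first valid completion among these tasks, or until the arrival of task $K$ if there is none. Put

$$p=1-\mathbb EJ_1,\quad y_1=\mathbb EY_1,\quad y=\mathbb E\sum_{j=2}^KY_j,\quad n=\mathbb E\sum_{j=2}^KJ_j,\quad k=\frac q{1-q}.$$

**Lemma 1.** Under Assumption 1, if $F(w)>0$, then as $L\to\infty$,

$$(L+kx)\,\Theta_{\rm hard}=\Big(\frac1p-\frac12\Big)L^2+\frac{y_1+xn}{p}L+\frac{kx^2}2+x\Big(y+\frac{ny_1}p\Big)+o(1).\tag{4}$$

If $F(w)=0$, then $\Theta_{\rm hard}=\infty$.

*Proof.* See Appendix B. ∎

**Lemma 2.** Under Assumption 1, equivalent networks have the same

1. law of $G_{1,j}$, for each $j\ge1$;
2. function $I(x,w)=\mathbb E\big[(w-T_2(x))^+;\,T_1(x)\le w\big]$, for $x,w>0$;
3. function $\mathbb ET_3(x)$, for $x>0$.

*Proof.* See Appendix C. ∎

### B. Service Laws in G/G/1-G/G/1 Systems

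**Theorem 1.** Under Assumption 1, if $(S,C)$ and $(S',C')$ are equivalent, then $\{F_S,F_C\}=\{F_{S'},F_{C'}\}$.

*Proof.* See Appendix D. ∎

**Remark 1.** The proof uses only probing sources, at arbitrarily low load. Combined with Proposition 1, the theorem shows that the deadline adds information which the average AoI lacks.

### C. Poisson Sources

The experiments in [1] vary the rate of a Poisson source. For light tails, varying this rate and the deadline is enough.

**Theorem 2.** Suppose $S,C,S',C'$ each have a finite exponential moment. If the two networks have the same $\Theta_{\rm hard}$ for every $w>0$ and every Poisson source that is stable for both, then $\{F_S,F_C\}=\{F_{S'},F_{C'}\}$.

*Proof.* See Appendix E. ∎

## IV. Identification of the Order

By Theorem 1, it remains to decide when $(S,C)$ is equivalent to $(C,S)$.

### A. Under the Hard Deadline

**Definition 3.** A pair of distinct laws $\{F_S,F_C\}$ is *exceptional* if, for some $d\ge0$, one of the following holds.

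- (a) One of $S,C$ equals $d$ and the other is at least $d$, almost surely.
- (b) Both $S-d$ and $C-d$ are exponential.
- (c) For some $\delta>0$, both $(S-d)/\delta$ and $(C-d)/\delta$ are geometric on $\{0,1,2,\dots\}$.

Two consecutive tasks already restrict the laws severely.

**Lemma 3.** Suppose that $\min(\operatorname{ess\,inf}S,\operatorname{ess\,inf}C)=0$, that neither $S$ nor $C$ is almost surely zero, and that $(S,C)$ and $(C,S)$ have the same function $I$. Then both essential infima are $0$, and for every real $m$,

$$\bar F_C(m)\Pr(S>m,\ \Sigma\in\cdot\,)=\bar F_S(m)\Pr(C>m,\ \Sigma\in\cdot\,).\tag{5}$$

*Proof.* See Appendix F. ∎

Put $u=\Pr(S=0)$ and $v=\Pr(C=0)$. Let $Z_S$ and $Z_C$ have the laws of $S$ and $C$ conditioned to be positive, with means $a$ and $b$.

**Lemma 4.** Under the hypotheses of Lemma 3, suppose $F_S\ne F_C$. Then $Z_S$ and $Z_C$ are both exponential, in which case we set $\delta=0$, or both geometric on $\{\delta,2\delta,\dots\}$ for some $\delta>0$, possibly equal to the constant $\delta$. Moreover, $ua=vb$.

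*Proof.* See Appendix G. ∎

A third task removes the remaining candidates.

**Theorem 3.** Under Assumption 1, two different networks are equivalent if and only if they are $(S,C)$ and $(C,S)$ for an exceptional pair. In that case their completion times have the same joint law for every arrival sequence independent of the service times.

*Proof.* See Appendix H. ∎

**Remark 2.** Over the class of all renewal sources, the average hard-deadline AoC therefore separates any two networks that the complete arrival and completion timestamps separate.

**Remark 3.** The third task is needed. If $Z_S,Z_C$ are exponential, $a\ne b$ and $ua=vb>0$, then (5) holds. The first two completion times then have the same joint law in both orders, yet the two networks are not equivalent.

### B. Under the Soft Deadline

**Proposition 2.** Let $\{F_S,F_C\}$ be exceptional with $\mathbb ES>\mathbb EC$, and let Assumption 1 hold. For every stable source and every $w>0$, the network $(S,C)$ has no larger $\Theta_{\rm soft}$ than $(C,S)$. The inequality is strict if $\Pr(S>w)>0$.

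*Proof.* See Appendix I. ∎

The two laws in an exceptional pair always have different means. Hence, under Assumption 1, the hard and soft averages together determine the network without exception.

**Remark 4.** Reference [1] also describes $\Theta_{\rm soft}$ as symmetric in the two rates. Proposition 2 shows that it is not. Indeed, the M/M/1-M/M/1 formula of [1] can be rewritten as

$$\Theta_{\rm soft}=\Theta_{\rm AoI}+\lambda\,\mathbb EC\cdot\Pr(T_0>w)\,\mathbb E(T_0-w)^+,$$

in which only the factor $\mathbb EC$ changes when the servers are exchanged.

## V. Numerical Examples

The following values come directly from (2) and (3).

*Same AoI, different AoC.* Let $X\equiv3$, $S\equiv2$ and $w=2.75$. Compare $C\equiv1/2$ with $C$ uniform on $\{0,1\}$. Both networks have $\Theta_{\rm AoI}=4$. Their values of $\Theta_{\rm hard}$ are $4$ and $6.5$.

*Same hard AoC, different soft AoC.* Take a Poisson source of rate $1$, exponential servers of rates $2$ and $3$, and $w=0.5$. Both orders have the same $\Theta_{\rm hard}$. The excess $\Theta_{\rm soft}-\Theta_{\rm AoI}$ is about $0.290$ when the processor is the faster server, and about $0.435$ when the link is.

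## VI. Conclusion and Future Directions

For a two-stage FCFS network with independent service times of finite variance, the average hard-deadline AoC over all renewal sources and deadlines determines both service laws. It determines their order outside three explicit families, and the soft deadline resolves those.

These are uniqueness results for exactly known averages, and we give no error bounds for estimation from finite data. Two further questions remain: (1) whether Poisson sources alone determine the order outside the three families; (2) what can be identified when transmission and computation times are dependent, or when there are more stages.

## Appendix A: Proof of Proposition 1

Successive tasks leave the link at least $d$ apart, so no task waits at the processor. Thus $T_0=U_0+C_0$, where $U_0$ is the delay at the link. Since $C_0$ is independent of $X_0$, formula (2) gives

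$$\Theta_{\rm AoI}=\lambda\mathbb E[X_0^2/2+X_0U_0]+\mathbb EC.$$

## Appendix B: Proof of Lemma 1

Since $T_k\ge\Sigma_k$, no task is valid if $F(w)=0$. Assume $F(w)>0$.

**Step 1. Cycles.** Let $K_i$ and $W_i$ be the size and the total work of batch $i$. Then $\mathbb EW_i^2<\infty$. Take $L\ge L_0:=2\mathbb EW_1+w$.

The unfinished work in the network decreases at rate at least one while it is positive. At the start of batch $i$ it is therefore at most $Q_i$, the stationary solution of $Q_{i+1}=(Q_i+W_i-L)^+$. Batches with $Q_i=0$ find the network empty and start i.i.d. cycles. A cycle contains

$$\eta=\min\{j\ge1:W_1+\dots+W_j\le jL\}$$

batches.

If $W_1\le L$, then $\eta=1$. Otherwise, $\eta-1$ is at most the first passage time above $W_1/L$ of the walk with steps $1-W_i/L_0$, $i\ge2$. For a walk with positive drift and finite variance, the passage time above $t\ge1$ has second moment $O(t^2)$ [15, Ch. 3]. Hence

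$$\mathbb E(\eta-1)^2=O\big(L^{-2}\,\mathbb E[W_1^2;W_1>L]\big)=o(L^{-2}).$$

Let $\xi=(\eta-1)L+x\sum_{i=2}^\eta(K_i-1)$. Wald's identities give $\mathbb E\xi^2=o(1)$. Since $\xi$ is either $0$ or at least $L$, we also have $\mathbb E\xi=o(1/L)$.

**Step 2. Two bounding systems.** Serving each batch in its own empty network can only lower the delays, and hence the AoC. Ignoring all but the first batch of each cycle can only raise the AoC.

In both systems the counted batches are i.i.d. and find the network empty. The gap after a batch is $L$ in the first system and $L+\xi$ in the second. It suffices to prove (4) for the second system, since the first is the case $\xi=0$.

**Step 3. Areas.** As $L\ge w$, the valid tasks of a batch are complete by the time the next batch starts. Let $R'$ be the value of $R$ for the first task of the next counted batch. It is independent of the current cycle. Task $j$ of the current batch has

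$$R_j=Y_j+J_j(L+\xi+R').$$

Taking $j=1$ gives $L+\mathbb ER'=(L+y_1)/p+o(1/L)$. By the argument for (2), the area per cycle is

$$\frac{(L+\xi)^2}2+(L+\xi)R'+\sum_{j=2}^K\Big(\frac{x^2}2+xR_j\Big).$$

By Step 1 and $\mathbb E[K\xi]\le(\mathbb EK^2\,\mathbb E\xi^2)^{1/2}=o(1)$, its mean is the right side of (4). The mean cycle length is $L+kx+o(1/L)$, and the average age is $O(L)$. This proves (4).

## Appendix C: Proof of Lemma 2

We call a quantity *known* if it is the same for equivalent networks. By Lemma 1, the set $\{w:F(w)>0\}$ is known. On this set, $p$, $y_1+xn$ and $y+ny_1/p$ are known for all $x$ and $q$.

Write $T_j=T_j(x)$ and $\bar m(w)=\mathbb E[\Sigma\mid\Sigma\le w]$. For a random variable $V$, put

$$\mathcal M_V(w)=\mathbb E[V;V\le w]+\bar m(w)\Pr(V>w).$$

Conditioning on $K$ gives, as $q\to0$,

$$p=F(w)+q\Pr(T_2\le w<T_1)+O(q^2),\tag{6}$$

$$y_1+xn=\mathbb E[\Sigma;\Sigma\le w]+q\big\{\mathbb E[T_2;T_2\le w<T_1]+x\Pr(T_1>w)+x\Pr(T_2>w)\big\}+O(q^2),\tag{7}$$

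$$y+ny_1/p=q\,\mathcal M_{T_2}(w)+O(q^2).\tag{8}$$

In particular, $F$ is known.

**Step 1. $\mathcal M_V$ determines the law of $V$, if $V\ge w_0:=\operatorname{ess\,inf}\Sigma$ and $\mathbb EV<\infty$.** Let $\Phi(w)=\mathbb E(w-V)^+$ and $\Phi_0(w)=\mathbb E(w-\Sigma)^+$. For almost every $w>w_0$,

$$\mathbb E[V;V\le w]=w\Phi'-\Phi,\qquad \bar m=w-\Phi_0/F,\qquad \Phi_0'=F.$$

Therefore

$$\mathcal M_V-\bar m=\frac{\Phi_0^2}{F}\Big(\frac{\Phi}{\Phi_0}\Big)'.$$

The ratio $\Phi/\Phi_0$ is locally Lipschitz and tends to $1$ at infinity. So it is determined, and hence so is the law of $V$.

**Step 2. Item 2.** By (8) and Step 1, the law of $T_2$ is known. Then (6) and (7) give $\Pr(T_2\le w<T_1)$ and $\mathbb E[T_2;T_2\le w<T_1]$. Thus

$$I(x,w)=\mathbb E(w-T_2)^+-\mathbb E[w-T_2;\,T_2\le w<T_1]$$

is known. When $F(w)=0$, it is zero.

**Step 3. Item 1.** As $x\downarrow0$, $T_j(x)$ increases to $G_{1,j}$, which is nondecreasing in $j$. Hence $J_j\to1_{\{G_{1,j}>w\}}$ and $Y_j\to G_{1,j}1_{\{G_{1,j}\le w\}}$. By dominated convergence,

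$$y+ny_1/p\to\sum_{j\ge2}q^{j-1}\mathcal M_{G_{1,j}}(w).$$

Each coefficient of this power series is known, and Step 1 applies. The case $j=1$ is the law $F$.

**Step 4. Item 3.** As $w\to\infty$, dominated convergence gives $y+ny_1/p\to\sum_{j\ge2}q^{j-1}\mathbb ET_j(x)$. Take the coefficient of $q^2$.

## Appendix D: Proof of Theorem 1

Let $\ell_S=-\log\hat S$ and $\ell_C=-\log\hat C$. These functions are concave and $C^1$ on $[0,\infty)$, and analytic on $(0,\infty)$. Write $f$ and $g$ for their derivatives. Since $F$ is known, so is $\ell_S+\ell_C$.

**Step 1. A second known function.** We claim that

$$-\lim_{j\to\infty}\frac1j\log\mathbb Ee^{-\alpha G_{1,j}}=\Gamma(\alpha):=\max_{\beta+\gamma=\alpha,\ \beta,\gamma\ge0}\big[\ell_S(\beta)+\ell_C(\gamma)\big].\tag{9}$$

Let $(\beta,\gamma)$ be a maximizer, and put $\Delta_j=\alpha G_{1,j}-\beta\sum_{i\le j}S_i-\gamma\sum_{i\le j}C_i\ge0$. Tilt each $S_i$ by $e^{-\beta S_i}$ and each $C_i$ by $e^{-\gamma C_i}$. Denoting the tilted expectation by $\tilde{\mathbb E}$, we have

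$$\mathbb Ee^{-\alpha G_{1,j}}=e^{-j\Gamma(\alpha)}\,\tilde{\mathbb E}e^{-\Delta_j}.$$

The tilted means are $f(\beta)$ and $g(\gamma)$. By the strong law, $G_{1,j}/j\to\max(f(\beta),g(\gamma))$ under the tilted measure. Optimality gives $f(\beta)\ge g(\gamma)$ if $\beta>0$, and $g(\gamma)\ge f(\beta)$ if $\gamma>0$. Hence $\Delta_j/j\to0$ almost surely, which proves (9). By Lemma 2, $\Gamma$ is known.

**Step 2. Crossings.** For $\theta>0$, concavity shows that $f(\theta)=g(\theta)$ if and only if $\Gamma(2\theta)=\ell_S(\theta)+\ell_C(\theta)$. So the set of crossings is known. If it is all of $(0,\infty)$, then in both networks the two functions $\ell$ equal half their sum, and we are done.

Otherwise, let $(\theta_0,\theta_1)$ be a component of its complement. The sum and $\Gamma$ are symmetric in the two laws. We may therefore relabel within each network so that $f>g$ on this interval in both.

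**Step 3. Comparison.** Put $D=\ell_{S'}-\ell_S=\ell_C-\ell_{C'}$, and fix $\beta\in(\theta_0,\theta_1)$.

If $g(\theta_0)\ge f(\beta)$, choose $\gamma\in[\theta_0,\beta)$ with $g(\gamma)=f(\beta)$. If not, then $g(\theta_0)<f(\theta_0)$, which forces $\theta_0=0$, and we choose $\gamma=0$. In both cases $(\beta,\gamma)$ attains $\Gamma(\beta+\gamma)$ for the first network. Therefore

$$\ell_{S'}(\beta)+\ell_{C'}(\gamma)\le\ell_S(\beta)+\ell_C(\gamma),$$

that is, $D(\beta)\le D(\gamma)$.

Since such a $\gamma<\beta$ exists for every $\beta$ in the interval, the smallest maximizer of $D$ on $[\theta_0,\beta]$ must be $\theta_0$. So $D\le D(\theta_0)$ on the interval. Exchanging the two networks gives the reverse inequality. Thus $D$ is constant there. By analyticity and $D(0)=0$, it vanishes everywhere.

## Appendix E: Proof of Theorem 2

**Step 1. Light traffic determines $F$.** Let $F(w)>0$. Valid tasks belong to the Poisson stream of tasks with $\Sigma_k\le w$. Hence $\Theta_{\rm hard}\ge1/(\lambda F(w))$.

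For the reverse bound, consider the M/G/1 queue with service times $\Sigma_k$. A task that starts one of its busy periods finds the network empty, and is valid if $\Sigma_k\le w$. Such tasks form a renewal process. Its interval $V$ is an exponential variable of rate $\lambda F(w)$, plus a sum of busy periods whose second moment stays bounded as $\lambda\to0$. Since $\Theta_{\rm hard}\le w+\mathbb EV^2/(2\mathbb EV)$, we obtain $\lambda\Theta_{\rm hard}\to1/F(w)$.

Thus $F$ is common to the two networks. We may assume that $\Sigma$ is not almost surely zero.

**Step 2. Long deadlines.** Put

$$M(\theta)=\max(\mathbb Ee^{\theta S},\mathbb Ee^{\theta C}),\qquad\theta^*(\lambda)=\sup\{\theta:M(\theta)\le1+\theta/\lambda\}.$$

This is the decay rate of the delay tail (compare [16]). We show that

$$\Theta_{\rm hard}-\Theta_{\rm AoI}=\lambda\mathbb E[X_0(R_0-T_0)]=e^{-\theta^*(\lambda)w+o(w)},\qquad w\to\infty.\tag{10}$$

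*Lower bound.* On $\{T_0>w\}$ we have $R_0-T_0\ge C_1$, and $R_0-T_0\ge S_1$ if $C\equiv0$. Also $T_0\ge T_{-1}-X_0$. Restricting to $X_0\in[1,2]$ bounds the difference in (10) below by a positive multiple of $\Pr(T_{-1}>w+2)$. By (1), the delay dominates the maxima of the random walks with steps $S-X$ and $C-X$. By Cramér's theorem, one of these maxima has tail $e^{-\theta^*w+o(w)}$.

*Upper bound.* Let $0<\theta<\theta^*$, so that $\gamma:=\lambda M(\theta)/(\lambda+\theta)<1$. Summing over the paths in (1) gives

$$\mathbb Ee^{\theta T_0}\le A:=M(\theta)^2\sum_{j\ge0}(j+1)\gamma^j<\infty.$$

Since $G_{i,j}\le G_{i,0}+G_{1,j}$ for $i\le0<j$, the same computation gives

$$\mathbb E[e^{\theta T_j}\mid\text{tasks up to }0]\le jM(\theta)\gamma^je^{\theta T_0}+A.$$

Fix $j$ with $jM(\theta)\gamma^j\le1/4$. If $e^{\theta w}\ge4A$, the right side is at most $e^{\theta T_0}/2$ on $\{T_0>w\}$. So the first valid index $\nu\ge0$ satisfies $\Pr(\nu>ij)\le2^{-i}A$. All moments of $\tau_\nu-\tau_0$ are therefore bounded uniformly for large $w$.

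Finally, $R_0-T_0\le(w+\tau_\nu-\tau_0)1_{\{T_0>w\}}$. Hölder's inequality bounds the difference in (10) by $O(w\,e^{-\theta w/r})$ for every $r>1$. This proves (10).

**Step 3. Conclusion.** By (10), both networks have the same $\Theta_{\rm AoI}=\lim_{w\to\infty}\Theta_{\rm hard}$, and then the same $\theta^*(\lambda)$. This exponent tends to zero exactly as $\lambda$ approaches the capacity, so the capacities agree.

For small $\theta>0$, the equation $\theta^*(\lambda)=\theta$ is equivalent to $M(\theta)=1+\theta/\lambda$. Hence $M$ is common to the two networks for small $\theta>0$. By Step 1, so is the product $\mathbb Ee^{\theta S}\,\mathbb Ee^{\theta C}$. It follows that

$$(\mathbb Ee^{\theta S'}-\mathbb Ee^{\theta S})(\mathbb Ee^{\theta S'}-\mathbb Ee^{\theta C})=0$$

on an interval. By analyticity, one factor vanishes identically. The product then identifies $F_{C'}$.

## Appendix F: Proof of Lemma 3

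In this appendix $a,b,t$ denote values of $\Sigma$. Using regular conditional laws, put

$$g(a,m)=\Pr(S>m\mid\Sigma=a),\qquad h(a,m)=\Pr(C>m\mid\Sigma=a),\qquad\sigma=g+h,$$

$$H(a,m)=\int_{[0,a)}h(t,m)F(dt),\qquad B(a,m)=\int_{[0,a)}\sigma(t,m)F(dt),$$

$$D(a,b,m)=h(a,m)g(b,m)-g(a,m)h(b,m).$$

Call $m$ *$x$-balanced* if there is a constant $\rho$ with $H(t,m)=\rho B(t,m)$ for all $t>m+x$. In that case $D(\cdot,\cdot,m)=0$ almost everywhere on $(m+x,\infty)^2$. Every $m<0$ is $x$-balanced for all $x>0$.

**Step 1. An integral equation.** With $V=\min(C_1,S_2)$, we have

$$T_1=\Sigma_1,\qquad T_2=\max(\Sigma_2,\ \Sigma_1+\Sigma_2-V-x).$$

The law of $\max(T_1,T_2)$ is the same in both orders. To see this, reverse both the tasks and the stations, which exchanges $\Sigma_1$ and $\Sigma_2$ and preserves $V$. Also,

$$I(x,w)=\mathbb E(w-\max(T_1,T_2))^++\mathbb E[(T_1-T_2)^+;T_1\le w].$$

So $\mathbb E[(T_1-T_2)^+\mid T_1=a]$ is the same in both orders.

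Given $\Sigma_1=a$ and $\Sigma_2=b$, the quantity $(T_1-T_2)^+$ is the length of $\{m\in(b-x,a-x):m<V\}$. Moreover, $V>m$ has conditional probability $h(a,m)g(b,m)$. Thus, for $F$-almost every $a$,

$$\int_{[0,a)}\int_{b-x}^{a-x}D(a,b,m)\,dm\,F(db)=0.$$

This holds for all rational $x>0$, and then for all $x>0$ by continuity. Differentiating in $x$ and setting $z=a-x$, we get for almost every $z<a$

$$\int_{[0,a)}D(a,b,z)F(db)=\int_{[0,a)}D(a,b,z-a+b)F(db).\tag{11}$$

**Step 2. Local propagation.** *Let $m_0\ge0$ and $x>0$. Suppose almost every $m<m_0$ is $x$-balanced and $B(m_0+x,m_0)>0$. Then, for some $\varepsilon>0$, almost every $m<m_0+\varepsilon$ is $x$-balanced.*

The function $B$ is nonincreasing and right-continuous in $m$. Choose $\varepsilon$ with $B(m_0+x,m_0+\varepsilon)>0$. On

$$\Omega=\{(a,m):m_0<m<m_0+\varepsilon,\ a>m+x\}$$

define $\rho=H/B$ and $\varphi=h-\rho\sigma$. Put $\varphi=0$ elsewhere. Then $|\varphi|\le1$.

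Fix $m$ and suppress it from the notation. For $b<a$ in the corresponding section of $\Omega$, the Stieltjes quotient rule gives

$$\rho(a)-\rho(b)=\int_{[b,a)}\frac{\varphi(t)}{B(t+)}F(dt).\tag{12}$$

We also have $D(a,b)=\varphi(a)\sigma(b)-\sigma(a)\varphi(b)+\sigma(a)\sigma(b)(\rho(a)-\rho(b))$. Since $\sigma\le2$,

$$|D(a,b)|\le\sigma(b)|\varphi(a)|+2|\varphi(b)|+2\sigma(b)\int_{[b,a)}\frac{|\varphi(t)|}{B(t+)}F(dt).\tag{13}$$

Now take $(a,z)\in\Omega$ in (11). The left side equals $B(a,z)\varphi(a,z)$. On the right, put $m=z-a+b$, so that $a>b>m+x$. Values $m<m_0$ contribute nothing almost everywhere, and (13) applies for $m>m_0$.

Take absolute values, multiply by $e^{-z}=e^{-m}e^{-(a-b)}$, and integrate over $z$. On the right, change variable from $z$ to $m$ for each fixed $b$. For the last term of (13), use $\int_{[0,t]}\sigma\,dF=B(t+)$. With $N(a)=\int|\varphi(a,m)|e^{-m}dm$, the result is

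$$\int|\varphi(a,m)|e^{-m}B(a,m)\,dm\le\int|\varphi(a,m)|e^{-m}\int_{[0,a)}e^{b-a}\sigma(b,m)F(db)\,dm+4\int_{[0,a)}N\,dF.$$

Moving the middle term to the left yields $\omega N(a)\le4\int_{[0,a)}N\,dF$, where

$$\omega=\int_{[0,m_0+x)}(1-e^{b-m_0-x})\,\sigma(b,m_0+\varepsilon)F(db)>0.$$

Since $N\le1$, iteration gives $N\le(4/\omega)^j/j!$ almost everywhere, for every $j$. So $\varphi=0$ almost everywhere. By (12), $\rho(\cdot,m)$ is constant for almost every $m\in(m_0,m_0+\varepsilon)$, as claimed.

**Step 3. Both infima vanish.** By symmetry, suppose $\operatorname{ess\,inf}C=0<s:=\operatorname{ess\,inf}S$. Choose $c>0$ with $\Pr(C\ge2c)>0$, and put $x=s+c$. Then $B(x,0)\ge\Pr(\Sigma<x)>0$. Step 2 with $m_0=0$ provides an $x$-balanced $m\in(0,\min(c,s))$.

For this $m$ we have $g=1$. Balance then says that $\{C>m\}$ and $\{\Sigma<t\}$ are independent for $t=s+2c$. However, $z\mapsto\Pr(S<t-z)$ is nonincreasing, positive at $z=m$, and zero for $z\ge2c$. Therefore

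$$\Pr(\Sigma<t\mid C>m)<\Pr(S<t-m)\le\Pr(\Sigma<t\mid C\le m),$$

which is a contradiction.

**Step 4. Continuation.** Fix $x>0$. Let $m_0\ge0$ be the supremum of those $z$ such that almost every $m<z$ is $x$-balanced. Suppose $m_0<\infty$.

If $F_S$ or $F_C$ charges $(m_0,m_0+x/2)$, then Step 3 gives $B(m_0+x,m_0)>0$. Step 2 then contradicts the choice of $m_0$.

Otherwise, $H(\cdot,m)$ and $B(\cdot,m)$ do not depend on $m\in[m_0,m_0+x/2)$. Let $t>m_0+x$ satisfy $B(t,m_0)>0$. By left-continuity, there is $x'\ge x$ with $m_0+x'<t$ and $B(m_0+x',m_0)>0$. Step 2 applied to $x'$ gives $x'$-balanced points arbitrarily close to $m_0$ from the right. Hence

$$H(t,m_0)=\rho B(t,m_0),\qquad\rho=H(\infty,m_0)/B(\infty,m_0).$$

This identity is trivial when $B(t,m_0)=0$. So every $m\in[m_0,m_0+x/2)$ is $x$-balanced, which is again a contradiction.

Thus almost every $m$ is $x$-balanced for all $x>0$. Both measures in (5) are carried by $(m,\infty)$, so they are proportional, and they have the same total mass. Right-continuity extends (5) to every $m$.

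## Appendix G: Proof of Lemma 4

Let $m^*=\min(\operatorname{ess\,sup}S,\operatorname{ess\,sup}C)>0$ and $\psi=\hat C/\hat S$. For $m<m^*$ put $r(m)=\bar F_S(m)/\bar F_C(m)$. Taking Laplace transforms in (5) gives

$$\psi(\theta)\,\mathbb E[e^{-\theta S};S>m]=r(m)\,\mathbb E[e^{-\theta C};C>m].\tag{14}$$

At $m=0$ this is equivalent to

$$u\,(1/\hat Z_S-1)=v\,(1/\hat Z_C-1).\tag{15}$$

Differentiating (15) at $\theta=0$ gives $ua=vb$.

**Step 1. Lack of memory.** The function $r$ has locally bounded variation. Taking Stieltjes differentials in (14), we obtain on $[0,m^*)$

$$\mathbb E[e^{-\theta(C-m)};C>m]\,dr(m)=r(m-)F_C(dm)-\psi(\theta)F_S(dm).$$

As $\theta\to\infty$, the left side tends to zero on compact sets. Both laws charge every neighborhood of $0$. Hence $\psi(\theta)$ tends to some $\psi_\infty\in(0,\infty)$, and $r(m-)F_C(dm)=\psi_\infty F_S(dm)$. In particular, $F_S$ and $F_C$ have the same null sets on $[0,m^*)$, and

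$$\mathbb E[e^{-\theta(C-m)};C>m]\,dr(m)=(\psi_\infty-\psi(\theta))F_S(dm).$$

At $\theta=0$ this reads $\bar F_C\,dr=(\psi_\infty-1)F_S$. If $\psi_\infty=1$, then $dr=0$ and $\psi\equiv1$, contrary to $F_S\ne F_C$. So, for $F_C$-almost every $m<m^*$,

$$\mathbb E[e^{-\theta(C-m)}\mid C>m]=\frac{\psi_\infty-\psi(\theta)}{\psi_\infty-1}.$$

The right side does not depend on $m$, and the left side is right-continuous in $m$. Since $0$ lies in the support of $F_C$, the common residual law is that of $Z_C$. Thus, for $F_C$-almost every $m<m^*$,

$$\Pr(Z_C>m+t)=\Pr(Z_C>m)\Pr(Z_C>t)\quad\text{for all }t\ge0.\tag{16}$$

By symmetry, the same holds for $S$.

**Step 2. The laws charge $(0,m^*)$.** Then (16) holds at some $m>0$ with $\Pr(Z_C>m)>0$, so $C$ is unbounded. Likewise $S$ is unbounded, and $m^*=\infty$.

The set of $m\ge0$ satisfying (16) is closed under sums and nonnegative differences, and it carries $Z_C$. It is either dense or of the form $\{0,\delta,2\delta,\dots\}$. In the first case $Z_C$ is exponential, by right-continuity. In the second it is geometric. The same holds for $Z_S$. Since the two laws have the same null sets, they have the same type and the same $\delta$.

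**Step 3. The laws do not charge $(0,m^*)$.** Then $u,v>0$ and $\delta:=m^*<\infty$. One of the two positive parts, say $Z_C$, is the constant $\delta$. With $z=e^{-\theta\delta}$ and $\alpha=u/v$, equation (15) gives

$$\hat Z_S=\frac{\alpha z}{1-(1-\alpha)z}.$$

Expanding for large $\theta$ shows that $Z_S$ has mass $\alpha(1-\alpha)^{j-1}$ at $j\delta$. Nonnegativity forces $\alpha\le1$, so $Z_S$ is geometric.

## Appendix H: Proof of Theorem 3

Adding $d$ to all service times adds $(j-i+2)d$ to $G_{i,j}$. The delay $T_j(x+d)$ in the shifted network therefore equals $2d$ plus $T_j(x)$ in the original one. In both directions of the proof we may assume $\min(\operatorname{ess\,inf}S,\operatorname{ess\,inf}C)=0$.

**Step 1. Necessity.** By Theorem 1, the networks are $(S,C)$ and $(C,S)$ with $F_S\ne F_C$. By Lemma 2, they share $I$ and $\mathbb ET_3$. If $S\equiv0$ or $C\equiv0$, we are in case (a). Otherwise Lemmas 3 and 4 apply. Put $\kappa=ua=vb$ and $\Delta=a+b-\delta$.

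Since $G_{1,3}\ge G_{2,3}\ge G_{3,3}$, the right derivative of $\mathbb ET_3(x)$ at $x=0$ is $-2+P_1+P_2$, where

$$P_1=\Pr(G_{1,3}=G_{2,3})=u\Pr\big(C_1\le S_2+(S_3-C_2)^+\big),$$

$$P_2=\Pr(G_{1,3}=G_{3,3})=u^2\Pr(C_1+C_2\le S_3).$$

For independent copies of the positive parts, $\Pr(Z_C\le Z_S)=a/\Delta$ and $\Pr(Z_C<Z_S)=(a-\delta)/\Delta$. Lack of memory then gives

$$P_1=uv+\frac{\kappa(1-u)(1-v)}\Delta+\frac\kappa\Delta\Pr(C>S)\Pr(S>C),$$

$$P_2=u^2v^2+\frac{2uv\kappa(1-u)(1-v)}\Delta+\frac{\kappa(1-u)(1-v)^2(\kappa-u\delta)}{\Delta^2}.$$

All terms except the last are symmetric in the two stations. Subtracting the corresponding expressions for $(C,S)$ yields

$$\kappa\,(\kappa-\delta)(u-v)(1-u)(1-v)=0.$$

If $\kappa=0$, then $u=v=0$. Since the infima vanish, $\delta=0$, which is case (b).

If $\kappa>0$, then $u\ne v$, since otherwise $a=b$ and the laws coincide. Hence $\kappa=\delta>0$, so $u=\delta/a$ and $v=\delta/b$. Thus $\Pr(S=j\delta)=u(1-u)^j$ and $\Pr(C=j\delta)=v(1-v)^j$, which is case (c).

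**Step 2. Sufficiency.** This part is essentially classical [5], [7], [8]. We include a proof using the bracket involution of Lascoux and Schützenberger [17]. By (1), it suffices to show that the array $(G_{i,j})$ has the same law in both orders. In case (a) this is immediate, since after the shift one station has zero service times.

In case (c), take $\delta=1$, $\Pr(S=s)\propto\alpha^s$ and $\Pr(C=c)\propto\beta^c$. Encode finitely many consecutive tasks as a word in which task $k$ is a block of $S_k$ closing brackets followed by $C_k$ opening brackets. Match the brackets in the usual way.

The value $G_{i,j}$ is the length of the longest subword of blocks $i,\dots,j$ in which every closing bracket precedes every opening bracket. It equals the number of letters in these blocks minus the number of matched pairs inside them.

The unmatched letters of the whole word consist of $r$ closing brackets followed by $s$ opening ones. Replace them, in the same positions, by $s$ closing brackets followed by $r$ opening ones. This map is an involution and preserves the matching. It also preserves the form of each block, because the unmatched letters of a block lie between its matched closing and matched opening brackets.

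The map therefore preserves every $G_{i,j}$ and exchanges $\sum S_k$ with $\sum C_k$. So it carries the law with parameters $(\alpha,\beta)$ to the law with parameters $(\beta,\alpha)$.

Case (b) follows by rounding the exponential variables down to multiples of $\delta$ and letting $\delta\to0$.

## Appendix I: Proof of Proposition 2

In each exceptional case, $S$ has the law of $C+Z$ for an independent $Z\ge0$ that is not almost surely zero. In case (a), $Z$ has the law of $S-d$. In cases (b) and (c), we have $a>b$ for the means of the positive parts of $S-d$ and $C-d$, and

$$\frac{\hat S}{\hat C}=\frac ba+\Big(1-\frac ba\Big)\hat Z_{S-d},$$

where $Z_{S-d}$ is the positive part of $S-d$ in the sense of Section IV-A. This is the transform of a probability law.

Let $V$ and $V'$ be the times from arrival to the start of computation in $(S,C)$ and $(C,S)$. Each is independent of the task's own computation time. By Theorem 3, the two networks have the same delay law and the same $\Theta_{\rm AoI}$. So $V+C$ has the law of $V'+Z+C$, with independent summands. Cancelling Laplace transforms shows that $V$ has the law of $V'+Z$.

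The expectations in (3) are finite, so

$$\Theta_{\rm soft}(C,S)-\Theta_{\rm soft}(S,C)=\lambda\Pr(T_0>w)\,\mathbb E\big[\phi(V'+Z)-\phi(V')\big]\ge0.$$

Suppose $\Pr(S>w)>0$. Then $\Pr(T_0>w)>0$ and $\Pr(V'+Z>w)=\Pr(V>w)>0$. By independence, $\Pr(V'+Z>w,\ Z>0)>0$, and the inequality is strict.
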